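# NATURAL EXTENSION OF PARI MUTUEL MODELS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Destercke, Montes and Miranda proved that, for two pari mutuel models on finite spaces with a common distortion factor, distortion commutes with natural extension. We prove their theorem in a few lines from the definitions. Its two inequalities are instances of a single one, obtained by rescaling a table and passing once through its cells. The argument also covers marginals given by 2-alternating upper probabilities. An example shows that coherence of the marginals is not enough.

**Keywords:** pari mutuel model, natural extension, given marginals, imprecise probabilities

## 1. Introduction

The pari mutuel model (PMM) weakens a probability assessment by allowing every probability to grow by a factor of at most $1+\delta$. Its properties as an imprecise probability are studied in [8, 10, 12], and its use for distorting models that are already imprecise in [9].

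Suppose that two variables are described by PMMs and that nothing is known about their dependence. The appropriate joint model is then the natural extension. Destercke, Montes and Miranda [4, Thm. 2] showed that, for finite spaces and a common factor $\delta$, it can be computed by extending the precise marginals first and distorting afterwards. Of the six distortion models that they compare, only the PMM has this property.

Their proof, the only one we know of, handles the two inequalities of the theorem by different means. We show that one argument suffices. If the precise marginals are treated as just another level of distortion, each inequality is the other with the two levels exchanged. To move between levels, in either direction, we keep only the mass on the event of interest, rescale it, and fill the table up. The filling rule is the classical greedy rule for transportation tables [3, 6]. What we contribute is the reduction of the whole theorem to it.

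After fixing the notation in Section 2, we proceed as follows:

- Section 3 proves the theorem and compares the proof with earlier work.
- Section 4, which is not needed for that proof, extends the result to 2-alternating marginals and gives a counterexample for coherent ones.

Section 5 contains some closing remarks.

## 2. Preliminary concepts

### 2.1. Notation

Let $\mathcal X,\mathcal Y$ be finite non-empty sets, and let $\mathbb P(\mathcal X)$ be the set of probability measures on $\mathcal X$. A *table* is a non-negative measure on $\mathcal X\times\mathcal Y$, viewed as a matrix with rows $\{x\}\times\mathcal Y$ and columns $\mathcal X\times\{y\}$. Its *total* is the sum of its entries, so $\mathbb P(\mathcal X\times\mathcal Y)$ consists of the tables of total $1$. Inequalities between set functions are meant on all events. An upper probability is *coherent* if it is the upper envelope of a non-empty set of probability measures.

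### 2.2. Distortion and natural extension

**Definition 1.** *The PMM determined by $P_0\in\mathbb P(\mathcal X)$ and $\delta>0$ is the upper probability $\min\{(1+\delta)P_0,1\}$. Its credal set is $\{P\in\mathbb P(\mathcal X)\mid P\le(1+\delta)P_0\}$.*

This credal set is written $B^\delta_{d_{PMM}}(P_0)$ in [4], where its elements are assumed to be strictly positive. We do not need that assumption.

The *natural extension* of two credal sets, on $\mathcal X$ and on $\mathcal Y$, is the set of joint probability measures whose marginals belong to them. Fix $P_0^{\mathcal X}\in\mathbb P(\mathcal X)$ and $P_0^{\mathcal Y}\in\mathbb P(\mathcal Y)$. For $t\ge1$, let $\mathcal E_t$ be the set of tables $\mu$ of total $1$ that satisfy the *bounds of level $t$*:

$$
\mu(\{x\}\times\mathcal Y)\le t\,P_0^{\mathcal X}(\{x\}),\qquad
\mu(\mathcal X\times\{y\})\le t\,P_0^{\mathcal Y}(\{y\})
\qquad\forall x\in\mathcal X,\ y\in\mathcal Y. \tag{1}
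$$

This set contains $P_0^{\mathcal X}\times P_0^{\mathcal Y}$. We denote its upper envelope by $\overline E_t(C)=\sup_{P\in\mathcal E_t}P(C)$.

By additivity, $\mathcal E_{1+\delta}$ is the natural extension of the two PMMs with factor $\delta$. For $t=1$ the bounds of each kind add up to $1$, so a table of total $1$ meets them all with equality. Hence $\mathcal E_1$ is the natural extension of the precise marginals. In the notation of [4],

$$
\mathcal E_{1+\delta}=\mathcal E\big(\underline P^{\mathcal X}_{PMM},\underline P^{\mathcal Y}_{PMM}\big),\qquad
\overline E_{1+\delta}=\overline E_{PMM},\qquad
\overline E_1=\overline E_{P_0^{\mathcal X},P_0^{\mathcal Y}}.
$$

## 3. Pari mutuel model

### 3.1. Natural extension of marginal models

**Theorem 1** ([4, Thm. 2]). *Let $P_0^{\mathcal X},P_0^{\mathcal Y}$ be probability measures on finite spaces $\mathcal X,\mathcal Y$, and let $\delta>0$. Then*

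$$
\overline E_{1+\delta}(C)=\min\big\{(1+\delta)\overline E_1(C),\,1\big\}\qquad\forall C\subseteq\mathcal X\times\mathcal Y, \tag{2}
$$

*and*

$$
\mathcal E_{1+\delta}=\big\{P\in\mathbb P(\mathcal X\times\mathcal Y)\mid P\le(1+\delta)\overline E_1\big\}. \tag{3}
$$

*Proof.* We claim that, for all $s,t\ge1$,

$$
\overline E_t(C)\ \ge\ \min\Big\{\frac ts\,\overline E_s(C),\,1\Big\}. \tag{4}
$$

Take $P\in\mathcal E_s$. Erase its entries outside $C$, multiply the others by $t/s$, and normalise if the total exceeds $1$. The resulting table satisfies the bounds of level $t$ and has total $\min\{\frac tsP(C),1\}$, all of it in $C$.

Now visit each cell of $\mathcal X\times\mathcal Y$ once, raising its entry as far as possible without violating those bounds or taking the total above $1$. The final total is $1$. Otherwise some row and some column would end below their bounds, since the bounds of each kind add up to $t\ge1$, and the entry where they cross could have been raised further. So the final table lies in $\mathcal E_t$, and $C$ has lost no mass during the pass. Taking the supremum over $P$ gives (4).

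The choices $(s,t)=(1,1+\delta)$ and $(s,t)=(1+\delta,1)$, together with $\overline E_{1+\delta}\le1$, give "$\ge$" and "$\le$" in (2). The inclusion "$\subseteq$" in (3) follows from (2). For "$\supseteq$", evaluate $P\le(1+\delta)\overline E_1$ on the rows and columns: this gives the bounds of level $1+\delta$. □

The next example, which uses the marginals of [4, Ex. 3], runs the construction in both directions.

**Example 1.** Let $P_0^{\mathcal X}=(0.3,0.7)$, $P_0^{\mathcal Y}=(0.5,0.5)$, $\delta=0.1$, and let $C$ be the diagonal. Going from level $1$ to level $1.1$ and back gives

$$
\begin{pmatrix}0.3&0\\0.2&0.5\end{pmatrix}
\xrightarrow{\text{erase, rescale}}
\begin{pmatrix}0.33&0\\0&0.55\end{pmatrix}
\xrightarrow{\text{fill}}
\begin{pmatrix}0.33&0\\0.12&0.55\end{pmatrix},
$$

$$
\begin{pmatrix}0.33&0\\0.12&0.55\end{pmatrix}
\xrightarrow{\text{erase, rescale}}
\begin{pmatrix}0.3&0\\0&0.5\end{pmatrix}
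\xrightarrow{\text{fill}}
\begin{pmatrix}0.3&0\\0.2&0.5\end{pmatrix}.
$$

In each filled table the diagonal entries exhaust the bounds of the first row and the second column. Thus $\overline E_1(C)=0.8$ and $\overline E_{1.1}(C)=0.88$. ♦

### 3.2. Comparison with earlier arguments

The proof in [4] has two separate parts.

- For "$\le$" in (2), it takes an optimal $P\in\mathcal E_{1+\delta}$ and normalises the residuals of its two marginals. It checks that these are probability measures, forms their product, mixes the product with $P$, and computes the marginals of the mixture.
- For "$\ge$", it proves "$\supseteq$" in (3) and passes to upper envelopes [4, Eq. (15)]. This passage needs the bound $\min\{(1+\delta)\overline E_1(C),1\}$ to be reached in the set on the right of (3). That is true, but it is a further ingredient: it follows from the coherence of the PMM centred at a joint probability attaining $\overline E_1(C)$.

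The proof above replaces both parts by (4). Erasing the mass outside $C$ is what makes this possible. When $t>s$ the table $(t/s)P$ has too much mass, and when $t<s$ it has too little. Once only the mass on $C$ is kept, and capped at $1$, all that is left in either case is to fill up.

Completing a table with dominated marginals is not a new idea. The mixture in [4] is such a completion, and the step is standard in optimal transport; see [1, Sec. 3.4] for a recent instance. Raising the entries greedily in a prescribed order is the procedure behind the north-west corner rule [3] and Hoffman's work on transportation problems [6].

There are also dual descriptions of the quantities involved. Strassen's theorem [11], in the form given in [7, Prop. 6], describes $\overline E_1(C)$, and [2, Thm. 2.3] treats sub-probabilities with dominated marginals. A proof along those lines would rest on a duality theorem. Inequality (4) avoids this by comparing the two optimal values without computing either.

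## 4. Imprecise marginal models

The filling step only asks for a cell whose entry can still be raised, so it adapts to imprecise marginals. A monotone set function $\overline P$ on $\mathcal X$ with $\overline P(\emptyset)=0$ and $\overline P(\mathcal X)=1$ is a *2-alternating* upper probability if

$$
\overline P(A\cup A')+\overline P(A\cap A')\le\overline P(A)+\overline P(A')\qquad\forall A,A'\subseteq\mathcal X. \tag{5}
$$

Given upper probabilities $\overline P^{\mathcal X},\overline P^{\mathcal Y}$, in this section we define $\mathcal E_t$ and $\overline E_t$ with (1) replaced by

$$
\mu(A\times\mathcal Y)\le t\,\overline P^{\mathcal X}(A),\qquad
\mu(\mathcal X\times B)\le t\,\overline P^{\mathcal Y}(B)
\qquad\forall A\subseteq\mathcal X,\ B\subseteq\mathcal Y. \tag{6}
$$

The one extra ingredient is the usual argument on tight sets from the theory of polymatroids [5].

**Proposition 2.** *If $\overline P^{\mathcal X}$ and $\overline P^{\mathcal Y}$ are 2-alternating upper probabilities on finite spaces, then (2) and (3) hold for every $\delta>0$.*

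*Proof.* Repeat the construction in the proof of Theorem 1 with the bounds (6). We must check that the final table $\mu$ has total $1$. Suppose that its total is smaller.

The function $A\mapsto t\overline P^{\mathcal X}(A)-\mu(A\times\mathcal Y)$ is non-negative and satisfies (5). The sets on which it vanishes, which we call *tight*, are therefore closed under unions. Since $\mathcal X$ is not tight, some $x$ lies in no tight set. In the same way, some $y$ lies in no tight subset of $\mathcal Y$. The entry at $(x,y)$ could then have been raised further, a contradiction.

Filling the zero table shows that each $\mathcal E_t$ is non-empty. We obtain (4), (2) and "$\subseteq$" in (3) as before. For "$\supseteq$", a probability $P\le(1+\delta)\overline E_1$ satisfies

$$
P(A\times\mathcal Y)\le(1+\delta)\overline E_1(A\times\mathcal Y)\le(1+\delta)\overline P^{\mathcal X}(A),
$$

and likewise on the events $\mathcal X\times B$. □

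The hypothesis cannot be weakened to coherence, even when one marginal is precise.

**Example 2.** On $\mathcal X=\{x_1,\dots,x_6\}$, let $\overline P^{\mathcal X}$ be the upper envelope of

$$
\big(\tfrac12,\tfrac12,0,0,0,0\big)\quad\text{and}\quad\big(0,0,\tfrac14,\tfrac14,\tfrac14,\tfrac14\big).
$$

On $\mathcal Y=\{y_1,y_2,y_3\}$, let $\overline P^{\mathcal Y}$ be the probability $(\frac14,\frac14,\frac12)$. Take $\delta=1$ and $C=\{(x_1,y_1),(x_3,y_2)\}$.

The uniform distribution on $C$ lies in $\mathcal E_2$. Indeed, $2\overline P^{\mathcal X}(A)$ is at least $1$ if $x_1\in A$ and at least $\frac12$ if $x_3\in A$, and the bounds on $\mathcal Y$ are immediate. Hence $\overline E_2(C)=1$.

Now let $P\in\mathcal E_1$ have row sums $r_1,\dots,r_6$, and entries $a$ at $(x_1,y_1)$ and $b$ at $(x_3,y_2)$. Each of the sets $\{x_1,x_3,x_4\}$, $\{x_1,x_3,x_5\}$ and $\{x_2,x_3,x_6\}$ has upper probability $\frac12$. Adding these three bounds gives $1+r_1+2r_3\le\frac32$, so $a+2b\le\frac12$. The first column gives $a\le\frac14$, whence $2P(C)=2(a+b)\le\frac34$. Therefore

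$$
2\overline E_1(C)\le\tfrac34<1=\overline E_2(C),
$$

and both (2) and (3) fail. ♦

## 5. Conclusions

On finite spaces and with a common distortion factor, the commutation of the PMM with natural extension comes down to inequality (4). That inequality holds because a row with spare capacity always crosses a column with spare capacity. Table 1 summarises what this saves.

| | Proof in [4] | Proof in Section 3 |
|---|---|---|
| Arguments for (2) | one for each inequality | one for both |
| Construction | two residual measures, their product, a mixture | one table, rescaled and filled |
| Computation of marginals | yes | no |
| Choice of an optimal joint probability | yes | no |
| Coherence of the distorted joint model | used implicitly | follows from (2) |

TABLE 1. Ingredients of the two proofs of Theorem 1.

The same argument applies to 2-alternating marginals (Proposition 2), while Example 2 shows that the result does not extend to all coherent ones.
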